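# Nearly Instance-Optimal Combinatorial Pure Exploration with Continuous and Separable Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration with continuous and separable rewards (CPE-CS). Every instance has a change-of-measure lower bound of order $H^*\ln(1/\delta)$, and the known non-asymptotic guarantees can exceed it by a factor of $m$, the number of arms. We show that the correct factor is the edge length $w$ of the decision class, the largest number of coordinates in which two adjacent decisions differ.

For every class and every continuous separable reward, $O(wH^*(\ln(1/\delta)+w\ln(2mH^*)))$ samples suffice with probability $1-\delta$. For every class, some reward makes $\Omega(wH^*\ln(1/\delta))$ samples necessary. In expectation, we remove $w$ from the leading term. Up to logarithms, this gives instance-optimal algorithms for arbitrary non-linear rewards on matroids and for concave resource allocation under a fixed number of constraints with bounded coefficients. We also give oracle-efficient algorithms, one of which matches the guarantee of COCI on all CPE-CS problems.

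## 1 Introduction

In a pure exploration bandit problem, a learner samples unknown distributions, called arms, until it can name the best decision with confidence $1-\delta$. In the combinatorial version [1], a decision involves many arms, and there may be exponentially many decisions. Most of the theory assumes that the reward is linear in the means of the arms (CPE-L).

Huang, Ok, Li and Chen [2] introduced CPE-CS, where the reward is any sum $\sum_i r_i(\theta_i,y_i)$ that is continuous in the unknown parameters $\theta_i$. Their COCI algorithm uses $O(H_\Lambda\ln(H_\Lambda/\delta))$ samples, where $H_\Lambda$ is the consistent optimality hardness. Two questions remain. The first is how many samples an instance really needs: $H_\Lambda$ can be $\Omega(m)$ times the instance-wise hardness $H^*$, even for the reward of one of their applications. The second, posed in [2], is whether one algorithm can be implemented efficiently on all CPE-CS problems.

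Non-linear rewards make the first question a search problem. A short proof of optimality may exist, but which arms it uses depends on the unknown parameters. We show that the cost of this search is governed by the *edge length* $w$ of the decision class, without any smoothness or monotonicity assumption. As $\delta\to0$, the best ratio between the high-probability sample complexity and $H^*\ln(1/\delta)$ that can be guaranteed for all rewards lies between $w/8$ and $16w$. This holds for **every** decision class. For classes defined by linear equations, such as perfect matchings and paths in acyclic graphs, our bounds match up to logarithms at every confidence level.

We apply the results to water resource planning and partitioned opinion sampling, the two applications of [2]. In both, an efficient algorithm needs only $O(H^*\ln(mH^*/\delta))$ samples.

Our contributions are (a) upper bounds for CPE-CS whose overhead over $H^*$ depends on $w$ and only logarithmically on $m$, (b) a lower bound for every decision class, and (c) oracle-efficient algorithms, including one with the guarantee of COCI under arbitrary constraints.

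**Related Work.** For linear rewards, nearly instance-optimal algorithms are known for matroids [3]. For general classes the overhead has been bounded through the exchange width [1], $\ln|\mathcal Y|$ [4], and finer geometric quantities [5, 6]. These analyses use linearity.

For general answer sets, Chen et al. [4] obtain $O(H^*(\ln(1/\delta)+m^3+m\ln(1/\Delta)))$ samples in expectation, where $\Delta$ is the distance to the nearest alternative. They also show, with an instance resembling the OR function, that an overhead of $m$ can be necessary. Our lower bound places such an instance on an edge of the decision class. Tracking methods [7, 8] are optimal in expectation as $\delta\to0$ with the instance fixed. Other work on non-linear rewards assumes monotonicity together with a covering or Lipschitz condition [9, 10].

Several of our tools come from earlier work. Witness sets originate in optimization with exact queries, where they give 2-competitive algorithms for matroids [11]. The corner comparisons in Theorem 5 follow the lower and upper limit trees of [12]. Spreading payment along a fractional cover of all certificates is the method of Cicalese and Laber [13], and comparing two independent certificates resembles an argument in [14]. Our confidence region follows the approach of [15]. Exploration followed by verification is used in [4, 16].

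## 2 Problem Definition

An instance has $m$ arms, an unknown parameter $\theta^*\in[0,1]^m$, a finite decision class $\mathcal Y\subset\mathbb R^m$, and a known reward $r(\theta;y)=\sum_i r_i(\theta_i,y_i)$ that is continuous in $\theta$. The arms are independent. The first $s\ge\tau$ samples of arm $i$, where $\tau\in\{1,2\}$, give an estimate $\hat\theta_{i,s}\in[0,1]$ with

$$\Pr[|\hat\theta_{i,s}-\theta_i^*|\ge\varepsilon]\le2e^{-2s\varepsilon^2}.\tag{1}$$

This covers means and variances of distributions on $[0,1]$ [2]. It also covers *Gaussian arms* $N(\theta_i^*,1/4)$, with the sample mean clipped to $[0,1]$.

We say that $z$ *beats* $y$ at $\theta$ if it has a larger reward, or the same reward and is lexicographically smaller. By separability, this depends only on the coordinates of $\theta$ in $D(y,z)=\{i:y_i\ne z_i\}$. The oracle $\phi(\theta)$ returns the decision that beats all others. We assume that $\phi$ is not constant, that $y^*=\phi(\theta^*)$ is the unique maximizer at $\theta^*$, and that $\delta\le0.1$. The vector equal to $\eta$ on $J$ and to $\theta$ elsewhere is written $(\eta_J,\theta_{-J})$.

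An algorithm is *$\delta$-correct* if, for every $\theta$, it outputs a decision other than $\phi(\theta)$ with probability at most $\delta$. Let $T$ be its number of samples. As in [2], its *sample complexity* at $\theta^*$ is the least $B$ such that it outputs $y^*$ within $B$ samples with probability at least $1-\delta$.

**Definition 1.** A vector $n\in\mathbb R_{\ge0}^m$ is a *certificate* for $\theta$ if
$$\sum_i n_i(\eta_i-\theta_i)^2\ge1\quad\text{whenever }\phi(\eta)\ne\phi(\theta).$$
The hardness $H^*$ is the least $\ell_1$ norm of a certificate for $\theta^*$, and $n^*$ denotes a minimizer.

Our assumptions give $1\le H^*<\infty$.

**Fact 1** ([17]). For Gaussian arms, let an algorithm stop almost surely, having played arm $i$ a total of $N_i$ times. For any event $E$ determined by its observations,
$$2\sum_i\mathbb E_\theta[N_i](\theta_i-\eta_i)^2\ge \mathrm{kl}(\Pr\nolimits_\theta E,\Pr\nolimits_\eta E),$$
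where $\mathrm{kl}$ is the binary relative entropy. Also $\mathrm{kl}(\delta,1-\delta)\ge\ln\frac1{2.4\delta}$.

Hence, on Gaussian arms, every $\delta$-correct algorithm has $\mathbb E T\ge\frac12H^*\ln\frac1{2.4\delta}$. Truncating the algorithm gives the same bound for its sample complexity. Requiring correctness at tied parameters is immaterial here if every $\eta$ with $\phi(\eta)\neq y^*$ is a limit of such parameters with a unique maximizer.

The hardness in [2] is $H_\Lambda=\sum_i\Lambda_i^{-2}$, where $\Lambda_i=\inf\{\|\theta-\theta^*\|_\infty:\phi_i(\theta)\ne y_i^*\}$. Definition 1 gives $\Lambda_i^2\ge1/H^*$, so $H_\Lambda\le mH^*$.

**Definition 2.** Two decisions are *adjacent* if they are the only two maximizers over $\mathcal Y$ of some separable function $\sum_i g_i(y_i)$. The *edge length* $w=w(\mathcal Y)$ is the largest $|D(y,z)|$ over adjacent pairs.

For $\mathcal Y\subseteq\{0,1\}^m$, this is the largest Hamming length of an edge of $\mathrm{conv}(\mathcal Y)$. We call $\mathcal Y$ an *equation class* if $\mathcal Y=\{y\in\prod_iY_i:Ay=b\}$ for finite sets $Y_i\subset\mathbb R$.

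## 3 Solving CPE-CS

We first isolate the two properties that the analysis needs. Let $d(a,b)$ be either $\mathbf 1[a\ne b]$ or, for integer decisions, $|a-b|$. Write $d_J(y,z)=\sum_{i\in J}d(y_i,z_i)$ and $d(y,z)=d_{[m]}(y,z)$.

**Definition 3.** A problem is *$\kappa$-local* if, for one of these choices of $d$:

- **(L1)** If $y\in\mathcal Y$ and $\phi(\theta)\ne y$, then some $z$ with $|D(y,z)|\le\kappa$ beats $y$ at $\theta$.
- **(L2)** If $\theta$ and $\theta'$ agree outside $J$, then $d(\phi(\theta),\phi(\theta'))\le\kappa\, d_J(\phi(\theta),\phi(\theta'))$.

The analysis of COCI uses the fact that the left side of (L2) vanishes when the right side does. Property (L2) makes that fact quantitative.

**Lemma 1.** (a) Every CPE-CS problem is $w$-local, with $d(a,b)=\mathbf 1[a\ne b]$.

(b) Let $\mathcal Y$ consist of the integer points of a box that satisfy $k$ integer linear equations or inequalities, with coefficients bounded in absolute value by $\Delta\ge1$. If each $r_i(\theta_i,\cdot)$ is concave, the problem is $(2k\Delta+1)^k$-local.

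By (a), we may always assume $\kappa\le m$.

Let $N_i$ be the current number of samples of arm $i$. The algorithm maintains the region

$$\Theta=\Big\{\theta\in[0,1]^m:\sum_{i:N_i\ge\tau}\big[N_i(\theta_i-\hat\theta_{i,N_i})^2-\ln(5mN_i^2)\big]_+\le\ln\frac e\delta\Big\}.\tag{2}$$

A set $S\subseteq[m]$ *resolves* $\Theta$ if some $\theta\in\Theta$, called its anchor, satisfies
$$\phi(\eta_J,\theta_{-J})=\phi(\theta)\quad\text{for all }\eta\in\Theta\text{ and }J\subseteq[m]\setminus S.$$
Thus, if the anchor were the true parameter, only the arms of $S$ would need more samples. The algorithm spreads its effort so that every resolving set gets a large share.

> **Algorithm 1: Fractional Witness Sampling**
>
> 1. Set $N_i=0$ and the credit $c_i=0$ for all $i$.
> 2. While $\phi$ takes at least two values on $\Theta$:
>    - Choose a probability vector $p$ on $[m]$ maximizing $\min\{p(S):S\text{ resolves }\Theta\}$.
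>    - Add $\lambda p$ to $c$, using the least $\lambda\ge0$ that makes some $c_j=1$.
>    - Play one such arm $j$, set $c_j=0$, and update $\Theta$.
> 3. Return the value of $\phi$ on $\Theta$, or any decision if $\Theta$ is empty.

**Theorem 1.** Algorithm 1 is $\delta$-correct. On a $\kappa$-local problem, its sample complexity is at most
$$16\kappa H^*\ln\frac e\delta+O\big(\kappa^2H^*\ln(2mH^*)\big).$$
In particular, this holds with $\kappa=w$ for every CPE-CS problem.

The algorithm does not need to know $\kappa$. We prove the key lemma here and give the remaining proofs in the appendix.

**Lemma 2.** Suppose (L2) holds and $\phi$ takes at least two values on $\Theta$. Then some probability vector $p$ has $p(S)\ge1/\kappa$ for every $S$ that resolves $\Theta$.

*Proof.* The resolving sets form a finite family containing $[m]$. Fix an anchor for each. By the minimax theorem, it suffices to show that every random resolving set $S$ satisfies
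$$q:=\max_i\Pr[i\in S]\ge1/\kappa.$$
Let $\theta$ be the anchor of $S$, and let $y=\phi(\theta)$.

Suppose first that $y$ is almost surely constant. Choose $\eta\in\Theta$ with $z=\phi(\eta)\ne y$. The point $(\theta_S,\eta_{-S})$ has answer $y$ and agrees with $\eta$ outside $S$. Hence $d(y,z)\le\kappa d_S(y,z)$. Taking expectations gives $1\le\kappa q$.

Otherwise, let $(S',\theta',y')$ be an independent copy of $(S,\theta,y)$. The point $(\theta_S,\theta'_{-S})$ has answer $y$. The point equal to $\theta$ on $S\setminus S'$ and to $\theta'$ elsewhere has answer $y'$. These points agree outside $S\cap S'$, so
$$d(y,y')\le\kappa\,d_{S\cap S'}(y,y').\tag{3}$$

Fix $i$ and $U\subseteq\mathbb R$. Put $\pi=\Pr[y_i\in U]$, $\alpha=\Pr[y_i\in U,\ i\in S]$ and $\beta=\Pr[y_i\notin U,\ i\in S]$. Since $\alpha\le\pi$ and $\beta\le1-\pi$,
$$\alpha\beta=\alpha\beta\pi+\alpha\beta(1-\pi)\le(\alpha+\beta)\pi(1-\pi)\le q\pi(1-\pi).$$
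The set $U$ separates $y_i$ from $y_i'$ with probability $2\pi(1-\pi)$. It does so while $i\in S\cap S'$ with probability $2\alpha\beta$.

Both choices of $d$ are non-negative combinations of such separation indicators, using singletons or half-lines for $U$. Summing over $U$ and $i$ gives $\mathbb E\,d_{S\cap S'}(y,y')\le q\,\mathbb E\,d(y,y')$. Since $\mathbb E\,d(y,y')>0$, inequality (3) yields $1\le\kappa q$. ∎

If cost is measured in expectation, the search can be carried out at constant confidence. The leading term then matches Fact 1 up to an absolute constant.

**Theorem 2.** Every $\kappa$-local problem has a $\delta$-correct algorithm with
$$\mathbb ET=O\big(H^*\ln(1/\delta)+\kappa^2H^*\ln^2(2mH^*)\big).$$
For an equation class with any continuous separable reward, $\kappa^2$ can be replaced by $w$.

The dependence on $w$ is necessary in every decision class.

**Theorem 3.** Let $|\mathcal Y|\ge2$ and $0<\varepsilon\le1/4$. There are a continuous separable reward on $\mathcal Y$ and $w$ Gaussian instances, each with $H^*=4/\varepsilon^2$, such that every $\delta$-correct algorithm has:

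(a) sample complexity at least $\frac18wH^*\ln\frac1{2.4\delta}$ on one of them;

(b) $\mathbb ET=\Omega(H^*\ln(1/\delta)+wH^*)$ on one of them.

Consequently, a family of decision classes admits algorithms that are instance-optimal up to polylogarithmic factors, for all continuous separable rewards, if and only if its edge length is polylogarithmic in $m$.

### 3.1 Efficient Implementation

The algorithms above need not run in polynomial time. The next one uses only maximizations over a single parameter and a *separable oracle* $\Phi(g)$. This oracle returns the lexicographically first maximizer of $\sum_ig_i(y_i)$ over $\mathcal Y$.

Let $I_i=[0,1]$ if $N_i<\tau$. Otherwise, let $I_i$ consist of the points of $[0,1]$ within $\sqrt{\ln(4mN_i^2/\delta)/(2N_i)}$ of $\hat\theta_{i,N_i}$.

> **Algorithm 2: Successive Challengers**
>
> Choose any $z^0\in\mathcal Y$. For $t=1,2,\dots$:
>
> 1. Set $g_i(a)=\max_{x\in I_i}[r_i(x,a)-r_i(x,z_i^{t-1})]$ and $z^t=\Phi(g)$.
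> 2. Set $D_t=D(z^{t-1},z^t)$. If $D_t=\emptyset$, return $z^t$.
> 3. Set $\rho_t=\max_{i\in D_t}|I_i|$. If $t\ge2$, sample by one of two rules, fixed in advance:
>    - **Rule A:** play every arm of $D_t$ once.
>    - **Rule B:** if $\rho_t\ge\rho_{t-1}$, play one arm $j\in D_t$ with $|I_j|=\rho_t$.

The scores $g_i$ generalize the adjusted weights of CLUCB [1]. CLUCB challenges the empirically best decision, whereas here each challenger becomes the next decision to be challenged.

For binary decisions, one point $x_i\in I_i$ attains both values of $g_i$. Then $\Phi(g)=\phi(x)$, so the oracle of [2] suffices. For larger alphabets, $\Phi$ is in general a stronger oracle than $\phi$.

**Theorem 4.** Algorithm 2 is $\delta$-correct under either rule. On every CPE-CS problem:

(a) Rule A has sample complexity $O(w^2H^*\ln(mH^*/\delta))$ and makes at most $T+2$ oracle calls.

(b) For an equation class, the sample complexity of Rule A is $O(w\ln(2w)\,H^*\ln(mH^*/\delta))$.

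(c) Rule B has sample complexity $O(H_\Lambda\ln(mH_\Lambda/\delta))$ and makes $O(m(T+1))$ oracle calls.

Part (b) matches Theorem 3(a) up to logarithms for every $\delta$. Part (c) is the guarantee of COCI, since $H_\Lambda\ge m$ when no coordinate of $\phi$ is constant. Alternating samples between two copies, one for each rule and each with error $\delta/2$, attains the smaller bound up to a constant.

The efficient implementation in [2] assumes that $\phi$ is *bi-monotone*: $\phi_i$ is non-decreasing in $\theta_i$ and non-increasing in every other coordinate. Its examples also have *increasing differences*: $r_i(x,b)-r_i(x,a)$ is non-decreasing in $x$ when $b>a$. Together these properties remove the dependence on $w$.

**Theorem 5.** Suppose the reward has increasing differences and $\phi$ is bi-monotone. There is a $\delta$-correct algorithm with sample complexity $O(H^*\ln(mH^*/\delta))$ that makes $O(m(T+1))$ calls to $\phi$.

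## 4 Applications

### 4.1 Water Resource Planning

A planner removes $y_i$ units of pollutant at source $i$. The objective is $\sum_i(\theta_iy_i-f_i(y_i))$, subject to $0\le y_i\le c_i$ and $\sum_iy_i\ge b$. We take $b$ and the $y_i$ to be integers and the costs $f_i$ to be convex.

The optimum selects a unit exactly when its marginal gain is positive or among the $b$ largest, with ties broken as in $\phi$. Raising $\theta_j$ raises only the gains at source $j$, so $\phi$ is bi-monotone. Theorem 5 therefore gives an efficient algorithm that, for Gaussian measurements, is within a logarithmic factor of optimal on every instance.

Lemma 1(b) covers richer models, whose oracles need not be bi-monotone. The benefit may depend on $\theta_i$ in any continuous way, provided the reward remains concave in $y_i$. There may also be $k$ quotas on overlapping groups of sources. For fixed $k$, Theorem 1 gives $O(H^*\ln(mH^*/\delta))$ samples.

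### 4.2 Partitioned Opinion Sampling

A pollster assigns $y_i\ge1$ interviews to group $i$, with $\sum_iy_i\le k$. The parameter $\theta_i$ is the variance within the group. The reward is $-\sum_ia_i\theta_i/y_i$, where $a_i$ is proportional to the squared group size. This reward has increasing differences, and its greedy oracle is bi-monotone [2]. Hence Theorem 5 applies.

The resulting bound can improve on that of [2] by a factor of order $m$. Let $m\ge2$, $k=3m-2$ and $\varepsilon\le1/(4\sqrt m)$. Take
$$\theta_1^*=\varepsilon,\quad a_1=\frac{m^2}{28\varepsilon},\qquad \theta_i^*=\frac18,\quad a_i=1\quad(i\ge2).$$

Suppose every parameter is within 10% of its true value, and consider the allocation $(m,2,\dots,2)$. Removing an interview from group 1 loses more than $0.032$, and adding one gains less than $0.04$. For any other group, the corresponding figures are $0.056$ and $0.023$. Every transfer between groups loses reward, so by concavity this allocation is the unique optimum. Thus $n_i=100/(\theta_i^*)^2$ is a certificate, and $H^*=O(\varepsilon^{-2})$.

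On the other hand, setting $\theta_1=0$ changes the optimum to $(1,3,\dots,3)$. Every $\Lambda_i$ is therefore at most $\varepsilon$, and $H_\Lambda\ge m\varepsilon^{-2}$.

## 5 Applying the Results to CPE-L

The width of [1] is defined through exchanges. For any two distinct decisions $y,z$, there is a non-empty $Q\subseteq D(y,z)$ with $|Q|\le\mathrm{width}(\mathcal Y)$ such that $(z_Q,y_{-Q})$ and $(y_Q,z_{-Q})$ are both decisions. These two have the same total score as $y$ and $z$. If $y$ and $z$ are the only maximizers, this forces $Q=D(y,z)$. Hence
$$w\le\mathrm{width}(\mathcal Y).$$

In particular, $w\le2$ for the bases of a matroid. Theorem 4(a) is then instance-optimal up to a logarithm, even when element $i$ has weight $h_i(\theta_i)$ for an arbitrary continuous function $h_i$.

For linear rewards, an overhead of $\mathrm{width}(\mathcal Y)^2$ already follows from [1, 4], and sharper bounds are available in [6]. Our statistical contribution is that such guarantees do not require linearity. On the computational side, Rule B attains the bound of COCI for every CPE-L class using the ordinary maximization oracle. It does so without evaluating COCI's test for individual arms.

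## 6 Future Work

For general classes at constant confidence, we locate the optimal overhead only between $w$ and $w^2$, up to logarithms. We close this gap for equation classes and leave it open otherwise. Another question is whether the guarantee for concave allocation under several constraints can be attained in polynomial time.

## References

[1] S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NeurIPS, 2014.

[2] W. Huang, J. Ok, L. Li, W. Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. IJCAI, 2018. arXiv:1805.01685.

[3] L. Chen, A. Gupta, J. Li. Pure exploration of multi-armed bandit under matroid constraints. COLT, 2016.

[4] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[5] T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. COLT, 2019.

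[6] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.

[7] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[8] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[9] R. Huang, M. Ajallooeian, C. Szepesvári, M. Müller. Structured best arm identification with fixed confidence. ALT, 2017.

[10] Y. Du, Y. Kuroki, W. Chen. Combinatorial pure exploration with bottleneck reward function. NeurIPS, 2021.

[11] T. Erlebach, M. Hoffmann, F. Kammer. Query-competitive algorithms for cheapest set problems under uncertainty. Theoretical Computer Science, 2016.

[12] N. Megow, J. Meißner, M. Skutella. Randomization helps computing a minimum spanning tree under uncertainty. SIAM Journal on Computing, 2017.

[13] F. Cicalese, E. Laber. Function evaluation via linear programming in the priced information model. ICALP, 2008.

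[14] I. Benjamini, O. Schramm, D. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC, 2005.

[15] E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.

[16] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[17] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[18] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein. Faster algorithms for integer programs with block structure. ICALP, 2018.

# Appendix

## A Proofs for Section 3: Solving CPE-CS

We repeatedly use the following implication, valid for $t,b\ge1$ because $b\ln t\le t/2+b\ln(2b)$:
$$t\le a+b\ln t\quad\Longrightarrow\quad t\le2a+2b\ln(2b).\tag{4}$$

Let $\xi$ be the event that $\theta_i^*\in I_i$ for every arm and every sample count. By (1) and a union bound, $\Pr[\xi]\ge1-\delta$. After at most $T\ge1$ samples,
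$$|I_i|^2\le\frac{4\ell}{N_i+1}\qquad\text{for any }\ell\ge\ln(4mT^2/\delta).\tag{5}$$

### A.1 Proof of Lemma 1

**(a)** Represent $y$ by the binary vector $(\mathbf 1[y_i=a])_{i,a}$. Every decision is a vertex of the resulting polytope. Separable functions become linear, and adjacent pairs are exactly the edges.

The argument involves only finitely many parameter vectors. By adding $-\sum_i\epsilon^iy_i$ to the reward, with $\epsilon>0$ small, we may assume that at each of them "beats" means having a strictly larger reward. A vertex that does not maximize a linear function has an improving edge. This proves (L1).

For (L2), let $y=\phi(\theta)$ and $z=\phi(\theta')$. The decisions
$$F=\{v\in\mathcal Y:v_i\in\{y_i,z_i\}\text{ for all }i\}$$
are the vertices of a face. Replace $\theta_i$ by $\theta_i'$ for one $i\in J$ at a time, and follow the best member of $F$. It starts at $y$ and ends at $z$.

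Suppose it moves from $v$ to $v'$ when coordinate $i$ is replaced. Then $v_i\ne v_i'$, so $i\in D(y,z)$. Each of $v,v'$ is the unique best member of $F$ with its value in coordinate $i$, both before and after the replacement. Interpolate linearly between the two reward functions. At the point where $v$ and $v'$ tie, they are the only maximizers on $F$. They therefore span an edge of the face, and hence of the polytope.

There are at most $|J\cap D(y,z)|$ moves, and each changes at most $w$ coordinates. This proves (L2).

**(b)** We use the Graver basis bound of [18]. For an integer matrix with $k$ rows and entries bounded by $\Delta$, every integer kernel vector is a sum of integer kernel vectors in the same orthant, each of $\ell_1$ norm at most $\kappa=(2k\Delta+1)^k$.

Introduce a slack variable for each inequality, and let $z=\phi(\theta)\ne y$. Apply the bound to the difference of the two extended vectors, and then drop the slack coordinates. This gives $z-y=v^1+\dots+v^q$, with non-zero $v^j$ in the orthant of $z-y$ and $\|v^j\|_1\le\kappa$.

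Both $y+v^j$ and $z-v^j$ are feasible, since all their coordinates, including the slacks, lie between those of $y$ and $z$. Concavity gives
$$r(\theta;y+v^j)-r(\theta;y)\ge r(\theta;z)-r(\theta;z-v^j).$$
Now $z$ beats $z-v^j$, and lexicographic order is invariant under translation. Hence $y+v^j$ beats $y$ at $\theta$, which proves (L1).

If also $y=\phi(\theta')$, where $\theta'$ agrees with $\theta$ outside $J$, then every $v^j$ must have a non-zero coordinate in $J$. Thus $d_J(y,z)\ge q\ge d(y,z)/\kappa$. ∎

### A.2 Proof of Theorem 1

**Coverage.** Let $Z_{i,s}=s(\hat\theta_{i,s}-\theta_i^*)^2$. By (1),
$$\mathbb Ee^{Z_{i,s}}\le1+\int_0^\infty2e^{-x}\,dx=3.$$
The variables $W_i=\sum_{s\ge\tau}e^{Z_{i,s}}/(5ms^2)$ are independent and have mean at most $1/m$. By Markov's inequality, $\prod_i(1+W_i)\le e/\delta$ with probability at least $1-\delta$.

At $\theta^*$, the $i$-th term of (2) is at most $\ln(1+W_i)$. So on this event $\theta^*\in\Theta$ at all times, and any output is correct. Assume the event from now on.

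**A resolving set.** Suppose the algorithm takes at least $t\ge1$ samples, and put
$$L=\ln(e/\delta)+\kappa\ln(5mt^2).$$
While at most $t$ samples have been taken, every $\eta\in\Theta$ and every $J$ with $|J|\le\kappa$ satisfy
$$\sum_{i\in J}(N_i+1)(\eta_i-\theta_i^*)^2\le8L.\tag{6}$$
For arms with $N_i\ge\tau$, this follows from (2) at both points, $(a-b)^2\le2a^2+2b^2$, and $N_i+1\le2N_i$. Each other arm contributes at most $2\le8\ln(5mt^2)$.

Let $M_i=\lfloor8Ln_i^*\rfloor$ and $S=\{i:N_i<M_i\}$. We claim that $S$ resolves $\Theta$ with anchor $\theta^*$.

Otherwise, $\phi(\eta_J,\theta^*_{-J})\ne y^*$ for some $\eta\in\Theta$ and some $J$ disjoint from $S$. Take $z$ from (L1) and replace $J$ by $J\cap D(y^*,z)$. Then $z$ still beats $y^*$, and $|J|\le\kappa$. Definition 1 gives $\sum_{i\in J}n_i^*(\eta_i-\theta_i^*)^2\ge1$. Since $N_i+1>8Ln_i^*$ on $J$, this contradicts (6).

**Counting samples.** By Lemma 2, the current set $S$ receives at least a $1/\kappa$ fraction of the credit issued in each of the first $t$ rounds. The total credit received by arm $i$ is $N_i+c_i$, with $c_i\le1$. It therefore receives at most $M_i$ during the rounds that begin with $i\in S$. At least $t$ units of credit are issued, so
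$$t\le\kappa\sum_iM_i\le8\kappa H^*\big(\ln(e/\delta)+\kappa\ln(5mt^2)\big).$$
Apply (4) and use $\kappa\le m$. ∎

### A.3 Proof of Theorem 2

Run epochs $B=1,2,4,\dots$. Each epoch has three steps, and each step uses fresh samples.

**Step 1: find a candidate.** Run Algorithm 1 with error $1/40$. For an equation class, use Algorithm 2 with Rule A instead, and take $\kappa=w$. Abandon the epoch if the run exceeds the bound of Theorem 1, or of Theorem 4(b), with $B$ in place of $H^*$. Otherwise call its output $y$.

**Step 2: find a certificate.** Choose an integer $K=O(\kappa\ln(2mB))$ and a number $\ell=O(\ln(2mB))$ with
$$K\ge5\kappa\ln(1+4KB),\qquad \ell\ge\ln\big(160m(16\ell KB)^2\big).$$
Use the intervals $I_i$ with error $1/40$, and set $A^0=0$. For $k=1,\dots,K$:

- Choose $\theta^k\in\prod_iI_i$ with $\phi(\theta^k)=y$, together with a certificate $n^k$ for $\theta^k$ of norm at most $B$. Abandon the epoch if there is no such pair.
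- Set $A^k=A^{k-1}+n^k$, and sample until $N_i=\lfloor16\ell A_i^k\rfloor$ for all $i$.

Put $\bar n=8A^K/K$, so that $\|\bar n\|_1\le8B$.

**Step 3: verify.** Let $\delta_B=\delta/(4B)$. Choose $L=O(\ln(1/\delta)+\kappa\ln(2mB))$ with
$$L\ge\ln(e/\delta_B)+\kappa\ln\big(5m(64BL)^2\big).$$
Play each arm $i$ exactly $\lfloor8L\bar n_i\rfloor$ times, and form the region (2) with error $\delta_B$. If it is non-empty and $\phi$ is constant on it, return that value. Otherwise start the next epoch.

By the coverage bound in A.2, the probability of a wrong output is at most $\sum_B\delta_B\le\delta$.

Now suppose that $B\ge H^*$, that Step 1 returns $y^*$, and that $\xi$ holds in Step 2. The pair $(\theta^*,n^*)$ is always available, so Step 2 is completed. We show that $\bar n$ is a certificate for $\theta^*$.

Let $\phi(\eta)\ne y^*$. By (L1), some $z$ beats $y^*$ at $\eta$, where $J=D(y^*,z)$ has size at most $\kappa$. This $z$ also beats $y^*$ at $(\eta_J,\theta^k_{-J})$. Hence, for every $k$,
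$$\sum_{i\in J}n_i^k(\eta_i-\theta_i^k)^2\ge1.\tag{7}$$

By (5),
$$(\theta_i^k-\theta_i^*)^2\le\min\Big\{1,\frac1{4A_i^{k-1}}\Big\}\le\frac2{1+4A_i^{k-1}}.$$
Put $x_i^k=4n_i^k/(1+4A_i^{k-1})$. Then $n_i^k(\theta_i^k-\theta_i^*)^2\le x_i^k/2$, and
$$\prod_{k=1}^K(1+x_i^k)=1+4A_i^K\le1+4KB.$$

If $\sum_{i\in J}x_i^k>1/2$, then $\prod_{i\in J}(1+x_i^k)>3/2$. This can happen for at most $\kappa\ln(1+4KB)/\ln(3/2)\le K/2$ values of $k$. For every other $k$, we have $\sum_{i\in J}n_i^k(\theta_i^k-\theta_i^*)^2\le1/4$. Together with (7), the triangle inequality then gives
$$\sum_{i\in J}n_i^k(\eta_i-\theta_i^*)^2\ge1/4.$$
Summing over these $k$ yields $\sum_i\bar n_i(\eta_i-\theta_i^*)^2\ge1$, as required.

If the region in Step 3 contains $\theta^*$, the resolving-set argument of A.2 applies with $\bar n$ in place of $n^*$ and $t=64BL$. The empty set resolves the region, so the algorithm stops.

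Thus each epoch with $B\ge H^*$ stops with conditional probability at least $1-3/40>0.9$. Its cost is always
$$O\big(B\ln(1/\delta)+\kappa^2B\ln^2(2mB)\big),$$
with $w$ in place of $\kappa^2$ for equation classes. Since $\sum_j(0.1)^j2^j(1+j)^2$ converges, summing over epochs proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $y,z$ be the only maximizers of $\sum_ig_i$, with $D=D(y,z)$ of size $w$. Define
$$r_i(x,a)=Mg_i(a)+\mathbf 1[i\in D,\ a=z_i]\Big((x-\tfrac12)_+-\frac{\varepsilon}{2w}\Big).$$
For large $M$, only $y$ and $z$ can be optimal, and
$$r(\theta;z)-r(\theta;y)=\sum_{i\in D}(\theta_i-\tfrac12)_+-\frac\varepsilon2.$$

Let $\theta^0=(\frac12,\dots,\frac12)$, and let $\theta^i=\theta^0+\varepsilon e_i$ for $i\in D$. The unique optimum is $y$ at $\theta^0$ and $z$ at each $\theta^i$. To change the answer at $\theta^i$, coordinate $i$ must fall by at least $\varepsilon/2$. Any larger fall in that coordinate alone suffices. Hence $H^*=4/\varepsilon^2$ at $\theta^i$.

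Truncate the algorithm after $B$ samples, and let $E$ be the event that it has output $z$. Under $\theta^0$, we have $\Pr E\le\delta$, and some arm $i\in D$ has $\mathbb E N_i\le B/w$. For this arm, Fact 1 gives
$$2\varepsilon^2B/w\ge\mathrm{kl}(\Pr\nolimits_{\theta^0}E,\Pr\nolimits_{\theta^i}E).$$

For (a), let $B$ be the largest sample complexity among the $w$ instances. If it is finite, the right side is at least $\ln\frac1{2.4\delta}$, which proves the claim.

For (b), let $B=\lceil4\max_{i\in D}\mathbb E_{\theta^i}T\rceil$, again assumed finite. Markov's inequality gives $\Pr_{\theta^i}E\ge0.65$, while $\Pr_{\theta^0}E\le0.1$. Thus the largest expectation is $\Omega(wH^*)$. On the same instance it is also $\Omega(H^*\ln(1/\delta))$, by Section 2. ∎

## B Proofs for Section 3.1: Efficient Implementation

**Lemma 3.** In round $t$ of Algorithm 2, there is $\theta^t\in\prod_iI_i$ such that
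$$\phi(\theta^t_{D_t},\eta_{-D_t})=z^t\quad\text{for every }\eta\in\prod_iI_i.$$

*Proof.* For $i\in D_t$, let $\theta_i^t$ attain the maximum defining $g_i(z_i^t)$. At any point $\theta=(\theta^t_{D_t},\eta_{-D_t})$, every decision $v$ satisfies
$$r(\theta;v)-r(\theta;z^{t-1})\le\sum_ig_i(v_i).$$
Equality holds for $v=z^t$, because $g_i(z_i^{t-1})=0$. Hence $z^t$ maximizes the reward at $\theta$, and every other maximizer also maximizes $\sum_i g_i$. Since $z^t$ is lexicographically first among the latter, $z^t=\phi(\theta)$. ∎

### B.1 Proof of Theorem 4

If $D_t=\emptyset$, Lemma 3 shows that $\phi=z^t$ on the whole box. So any output is correct on $\xi$, which we assume from now on.

Fix a finite number of rounds, let $T\ge1$ be the number of samples taken in them, and put $\ell=\ln(4mT^2/\delta)$. In round $t$, write
$$\tilde\theta^t=(\theta^t_{D_t},\theta^*_{-D_t}),\qquad x_i^t=n_i^*|I_i|^2\le\frac{4\ell n_i^*}{N_i+1}.$$
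By Lemma 3, $\phi(\tilde\theta^t)=z^t$.

Under Rule A, the triangle inequality gives
$$T=\sum_{t\ge2}|D_t|\le2\sum_{t\ge1}|D(z^t,y^*)|.\tag{8}$$
Each value of $N_i$ occurs in at most two rounds with $i\in D_t$, since arm $i$ is played in every such round except round 1. Every round other than the first and last takes a sample, which bounds the number of oracle calls.

**(a)** Let $J=\{i\in D_t:x_i^t\ge1/w\}$. Obtain $\theta$ from $\tilde\theta^t$ by resetting the coordinates in $J$ to their true values.

If $\phi(\theta)\ne y^*$, then (L1) yields a point with answer other than $y^*$ that differs from $\theta^*$ in at most $w$ coordinates. Each contributes less than $1/w$ to the sum in Definition 1, which is impossible. So $\phi(\theta)=y^*$, and (L2) gives
$$|D(z^t,y^*)|\le w|J|.$$

Membership in $J$ requires $N_i+1\le4w\ell n_i^*$, so it occurs in at most $8w\ell n_i^*$ rounds. By (8), $T\le16w^2H^*\ell$. Apply (4).

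**(b)** Partition $D(z^t,y^*)$ into minimal non-empty sets $Q$ with $A_Q(z^t-y^*)_Q=0$. For each part, both $v=(z^t_Q,y^*_{-Q})$ and $v'=(y^*_Q,z^t_{-Q})$ are decisions. By minimality, $v$ and $y^*$ are the only decisions whose $i$-th coordinate lies in $\{v_i,y_i^*\}$ for all $i$. They are therefore adjacent, so $|Q|\le w$.

At $\tilde\theta^t$, the decision $z^t$ beats $v'$. The comparison between $v$ and $y^*$ involves the same values on $Q$, so $v$ beats $y^*$ at $(\tilde\theta^t_Q,\theta^*_{-Q})$. Definition 1 gives
$$\sum_{i\in Q\cap D_t}x_i^t\ge1.$$

Let $\psi(x)=\min\{1,x\}\,\mathbf 1[x\ge1/(2w)]$. The terms below $1/(2w)$ sum to at most $1/2$, so $\sum_{i\in Q\cap D_t}\psi(x_i^t)\ge1/2$. Adding over the parts,
$$|D(z^t,y^*)|\le2w\sum_{i\in D_t}\psi(x_i^t).$$

Since $\psi$ is non-decreasing,
$$\sum_{s\ge1}\psi(c/s)\le\int_0^\infty\psi(c/s)\,ds=c(1+\ln(2w)).$$
Use this with $c=4\ell n_i^*$, counting each value of $N_i$ at most twice. By (8), $T\le32w(1+\ln(2w))H^*\ell$. Apply (4).

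**(c)** Since $\|\tilde\theta^t-\theta^*\|_\infty\le\rho_t$, every $i\in D(z^t,y^*)$ has $\Lambda_i\le\rho_t$. An arm $j$ played in round $t$ belongs to $D(z^t,y^*)\cup D(z^{t-1},y^*)$. Therefore
$$\Lambda_j\le\max\{\rho_t,\rho_{t-1}\}=\rho_t=|I_j|.$$
By (5), arm $j$ is played at most $4\ell/\Lambda_j^2$ times. Thus $T\le4H_\Lambda\ell$, and (4) applies.

During consecutive rounds without a sample, the intervals are fixed and $\rho_t$ strictly decreases. It has at most $m$ possible values, which gives termination and the bound on oracle calls. ∎

### B.2 Proof of Theorem 5

Let $l$ and $u$ be the lower and upper corners of $\prod_iI_i$. In each round, evaluate $\phi$ at $l$, at $u$, and at the $2m$ points $(l_i,u_{-i})$ and $(u_i,l_{-i})$. Then:

1. If $\phi_j(u)>\phi_j(l)$ for some $j$, play $j$.
2. Otherwise, if some $i\ne j$ satisfy $\phi_j(l_i,u_{-i})>\phi_j(l)$ or $\phi_j(u)>\phi_j(u_i,l_{-i})$, play $i$ and $j$.
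3. Otherwise, return $\phi(l)$.

**Correctness.** Suppose the algorithm returns $y=\phi(l)$, and let $z=\phi(u)$. Since the first test fails, $z\le y$ coordinatewise. Increasing differences give
$$0\ge r(u;y)-r(u;z)\ge r(l;y)-r(l;z)\ge0.$$
The two decisions tie at both corners, so the tie-breaking rule forces $z=y$.

Since the second test fails, bi-monotonicity gives, for $j\ne i$,
$$y_j=\phi_j(u)\le\phi_j(l_i,u_{-i})\le\phi_j(l)=y_j.$$
Thus $\phi(l_i,u_{-i})$ and $\phi(l)$ differ at most in coordinate $i$. Their comparison depends only on parameter $i$, which is $l_i$ at both points, so they are equal. In the same way, $\phi(u_i,l_{-i})=\phi(u)=y$.

For every $\theta$ in the box,
$$\phi_i(l_i,u_{-i})\le\phi_i(\theta)\le\phi_i(u_i,l_{-i}).$$
Hence $\phi=y$ on the box, and the output is correct on $\xi$.

**Sample complexity.** Assume $\xi$, and let $W$ be the set of one or two arms played in a round. The test that succeeded compares two corners. The corner with the larger value of $\phi_j$ equals $u$ outside $W$, and the other equals $l$ outside $W$.

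Replace the coordinates outside $W$ by those of $\theta^*$ in both corners. By bi-monotonicity, the larger value of $\phi_j$ cannot fall and the smaller cannot rise. So one of the two resulting points has an answer other than $y^*$, and Definition 1 gives
$$\sum_{i\in W}n_i^*|I_i|^2\ge1.$$

By (5), some arm played in this round has $N_i+1\le8\ell n_i^*$. There are therefore at most $8\ell H^*$ rounds with a sample. This gives $T\le16H^*\ln(4mT^2/\delta)$, and (4) completes the proof. ∎
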